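# The Accuracy Limit of Convex-Profile Kernel Density Correlation on Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density correlation (KDC) treats two images as independent samples of one source and registers them by summing a kernel over all pairs of samples. We determine how far its accuracy can be improved by the choice of kernel. The kernel must be convex and non-increasing in the squared spatial distance, as the KDC variational algorithm requires. It may depend arbitrarily on the features and on the sample size $n$.

For planar images we prove an error barrier of order $1/(n\sqrt{\log n})$, even without noise. Suppose that the deformation model and the smoothness penalty are invariant under translations. Then, with probability at least $1/10$, every global energy minimizer that gives some pair positive weight misplaces a sample by this amount. For mixtures of Gaussian kernels this holds for every local minimizer.

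For translations of smooth, non-degenerate, noise-free images with a Lipschitz sampling density, an image-independent multiscale kernel attains the barrier. The Gaussian kernel attains $1/n$, and no bandwidths improve on that. We also find the best constant in the planar bound for translations, and the optimal rate in every higher dimension.

## 1. Introduction

Correspondence-free registration aligns two sample sets by comparing the distributions that they represent. Singh, Arora and Ahuja [1] introduced the KDC measure for this purpose. They model two images as independent samples of a common source, and minimize a KDC energy by iteratively reweighted least squares (IRLS). Their algorithm needs a spatial kernel with a convex profile. One advantage they emphasize is that sub-pixel estimates are obtained without interpolating either image. Closely related scores are used for point sets [2, 3, 4, 5]. We ask how accurate such an estimate can be when the kernel is chosen as well as possible.

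Earlier analyses fall into two groups. The first derives Cramér–Rao bounds from intensity noise [6, 7]. These bounds vanish with the noise, so they do not describe the error caused by sampling the images at different points. The second group studies a fixed kernel. The true alignment maximizes the correlation of two identical point clouds [4], and estimators based on the maximum mean discrepancy have error of order $n^{-1/2}$ under regularity conditions [8, 9]. Sampling offsets have also motivated geometry-dependent scores [10, 11]. We know of no earlier lower bound on this error that is uniform over kernels and bandwidths.

This paper makes three contributions. Firstly, we prove a lower bound for all spatially radial kernels with convex profile, including kernels designed with full knowledge of the source. It covers rigid, affine and non-rigid models with any translation-invariant penalty. Secondly, we show that the bound is attained for translations of smooth, non-degenerate, noise-free images. In dimension three and above a Gaussian kernel suffices. In the plane every Gaussian kernel loses a factor $\sqrt{\log n}$, and we construct a kernel that does not. Finally, for planar translations we determine the best constant.

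Several tools are borrowed. The quadratic bound (3) is the one used for optimization in [1] and for mean shift in [12]; here it serves to bound the error from below. We also use the classical device of a ghost sample, the fourth-moment method for low-degree polynomials [13, Chapter 9], and a small-ball comparison of the type studied by Alon and Yuster [14]. The versions needed are proved below.

Section 2 defines the model. Section 3 states the lower bounds, and Section 4 gives kernels that attain them. Section 5 treats pixel grids, tracking and point sets. The proofs are in the Appendix.

## 2. Registration from Independent Samples

**Definition 2.1 (Source).** Let $\ell\ge m\ge2$ be integers. A *source* is the law of a pair $Z=(X,\xi)$, consisting of a position $X\in\mathbb R^\ell$ and an arbitrary feature $\xi$, such that
$$|X|\le R_0,\qquad \Pr(|X-x|\le r)\le C_0r^m\quad\text{for all }x,r. \tag{1}$$
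The template samples $Z_i=(X_i,\xi_i)$ and target samples $Z'_j=(Y_j,\zeta_j)$, $1\le i,j\le n$, are independent copies of $Z$.

Here $X_i$ is the *true* position of template sample $i$ in the target frame. A map $D$ assigns it a position $D_i$, and
$$\operatorname{err}(D)=\max_i|D_i-X_i|.$$
The *planar case* is $\ell=m=2$, where (1) says that $X$ has a bounded density $f$ of bounded support. Volumes have $\ell=m=3$, and surfaces in space have $\ell=3$, $m=2$.

**Definition 2.2 (Admissible score).** An *admissible score* has the form
$$S(D)=\sum_{i,j}k_{ij}(|Y_j-D_i|^2),\qquad k_{ij}(q)=k(q;Z_i,Z'_j), \tag{2}$$
where $k$ is measurable, and is convex and non-increasing in $q\ge0$ with finite slope at $0$. The function $k$ may depend on $n$ and on the source, but is fixed before sampling. The score is a *Gaussian mixture* if
$$k_{ij}(q)=\int_0^\infty e^{-sq}\mu_{ij}(ds)$$
for non-negative measures $\mu_{ij}$ depending measurably on $(Z_i,Z_j')$.

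This class contains the separable kernels of [1, Theorem 4.1], with any non-negative intensity factor.

The IRLS weights are $w_{ij}(q)=-k_{ij}'(q+)$. They are non-negative and non-increasing. At a map $D$, put
$$v_{ij}=Y_j-D_i,\qquad \hat w_{ij}=w_{ij}(|v_{ij}|^2),\qquad \hat W=\sum\hat w_{ij},\qquad \hat G=\sum\hat w_{ij}v_{ij}.$$
For a common shift $u\in\mathbb R^\ell$,
$$S(D+u)=S(D)+2\hat G\cdot u-\hat W|u|^2+\sum_{i,j}B_{ij}(u), \tag{3}$$
where
$$B_{ij}(u)=\int_{|v_{ij}|^2}^{|v_{ij}-u|^2}(\hat w_{ij}-w_{ij}(r))\,dr\ \ge0 .$$
Dropping the terms $B_{ij}$ gives the variational bound of [1].

## 3. Lower Bounds for Non-Rigid Energy Minimization

Call $D$ *shift-optimal* if $S(D+u)\le S(D)$ for all $u\in\mathbb R^\ell$, and *locally shift-optimal* if this holds for all small $u$. Call $D$ *matched* if $\hat W>0$. An unmatched map has the lowest possible score.

Consider an energy $-S(D)+E_{\rm smooth}(D)$ on a family of maps closed under translations, where $E_{\rm smooth}$ is unchanged by translations. The MRF energy of [1], on maps into $\mathbb R^2$, is an example. Its global minimizers are shift-optimal, and its local minimizers are locally shift-optimal. Define
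$$r_n=\begin{cases}\dfrac1{n\sqrt{\log n}},&m=2,\\[2mm] n^{-\frac12-\frac2{m+2}},&m\ge3.\end{cases}$$

**Theorem 3.1.** *There are $c>0$ and $n_0$, depending only on $\ell,m,C_0,R_0$, such that the following holds for $n\ge n_0$ and every admissible score. With probability at least $1/10$, every matched shift-optimal map satisfies*
$$\operatorname{err}(D)>c\,r_n .$$
*For a Gaussian mixture, the same holds for every matched locally shift-optimal map.*

*Proof.* See the Appendix.

The proof has two steps. Convexity shows that if a solution lies near the truth, then one IRLS translation step from the truth must be short. That step is a weighted mean of the offsets $Y_j-X_i$. We then show that no choice of weights makes this mean reliably smaller than order $r_n$.

The kernel actually used in [1] obeys a stronger bound.

**Theorem 3.2.** *Let $m=2$, let $Z$ take values in $\mathbb R^d$, and let*
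$$k_{ij}(q)=\exp\!\big(-|\zeta_j-\xi_i|^2/\sigma_I^2-q/\sigma_s^2\big).$$
*There are $c>0$ and $n_0$, depending only on $d,C_0,R_0$, such that the following holds for $n\ge n_0$ and all $\sigma_I,\sigma_s>0$. With probability at least $1/10$, every locally shift-optimal map satisfies $\operatorname{err}(D)>c/n$.*

*Proof.* See the Appendix.

## 4. Optimal Kernels for Translation

In this section $\ell=m$ and the unknown map is a translation. Thus $D_i=X_i+t$, where $t$ is the error. We write $S(t)$ for the score and $\hat t$ for any measurable global maximizer.

Call the source a *regular image* if the following conditions hold:

- $X$ has a density $f$ that is Lipschitz on $\mathbb R^m$.
- $\xi=I(X)$, where $I:\mathbb R^m\to\mathbb R^{d-m}$ is $C^2$ with bounded first and second derivatives.
- For each unit vector $e$, the derivative $\partial_eI$ is nonzero somewhere on $\{f>0\}$.

The last condition excludes the aperture problem. A kernel $K$ on $\mathbb R^d$ defines the KDC score $\sum K(Y_j-X_i-t,\ \zeta_j-\xi_i)$. Put
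$$\Gamma_h(y)=e^{-|y|^2/h^2},\qquad b=n^{-1/(m+2)}.$$
For $m=2$, define the *multiscale kernel* by
$$K=K_0*K_0,\qquad K_0=\int_{n^{-3/10}}^{n^{-1/4}}\Gamma_h\,h^{-d/2-1}\,dh. \tag{4}$$
After normalization, $K_0$ is a radial probability density. Hence (4) correlates two kernel density estimates in the sense of [1]. It is also a Gaussian mixture, so the variational bound applies to it.

**Theorem 4.1.** *Fix a regular image.*

1. *If $m=2$, the multiscale kernel gives $|\hat t|=O_P(r_n)$.*
2. *If $m=2$, the kernel $\Gamma_b$ gives $|\hat t|=O_P(1/n)$.*
3. *If $m\ge3$, the kernel $\Gamma_b$ gives $|\hat t|=O_P(r_n)$.*

*Proof.* See the Appendix.

Thus Theorems 3.1 and 3.2 have the correct order for every regular image. In the plane we can also identify the constant. If $S(t)$ is constant it provides no estimate, and we set $|\hat t|=\infty$.

**Theorem 4.2.** *Fix a planar source with position density $f$. Every sequence of admissible scores satisfies*
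$$\lim_{R\to\infty}\ \liminf_{n\to\infty}\ \mathbb E\min\{R,\ n^2\log n\,|\hat t|^2\}\ \ge\ \frac{2}{3\pi\int f^2}.$$
*If $f$ is Lipschitz and the image is the two-channel ramp $\xi=X$, a sequence of separable kernels attains equality.*

*Proof.* See the Appendix.

These limits belong to the scores, since the data can contain much more information. Suppose that a regular image agrees on the support of $f$ with a polynomial of known degree. A fixed number of samples almost surely determines both this polynomial and its translate. A polynomial with a nonzero period is constant in that direction, so the translation is then determined exactly. Theorem 3.1 applies to this image too.

## 5. Applications

### 5.1. Pixel Grids

The lower bound persists on a regular grid when pixels are missing at random.

**Corollary 5.1.** *Fix $p\in(0,1)$ and an offset $\theta\in\mathbb R^2\setminus\mathbb Z^2$. Let the true template positions form the grid $n^{-1/2}\{1,\dots,\sqrt n\}^2$, and let the target grid be its translate by $n^{-1/2}\theta$. Fix arbitrary features, and retain each pixel of each image independently with probability $p$. Then Theorem 3.1 holds with $m=2$, with $c,n_0$ depending on $p,\theta$, and with $1/10$ replaced by a positive constant depending on $p$.*

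*Proof.* See the Appendix.

In pixel units this error is $c/\sqrt{n\log n}$.

### 5.2. Object Tracking and Point Sets

Affine and rigid motions are closed under translations. The theorems of Section 3 therefore apply to the motion estimation step of a KDC tracker, under Definition 2.1 and with the intensity transformation held fixed.

They also apply to two independent samples of a compact smooth surface in $\mathbb R^3$ with bounded sampling density. For rigid motions, Gaussian kernel correlation [2] is equivalent to the $L^2$ distance between mixtures of equally weighted, equal-variance isotropic Gaussians [3]. By Theorem 3.2, no preassigned bandwidth gives either method an error of $o_P(1/n)$.

## 6. Conclusions

For independent samples and convex spatial profiles, the best KDC rate for translating a regular image is $1/(n\sqrt{\log n})$ in the plane and $n^{-9/10}$ for volumes. The lower bounds extend to non-rigid registration, whatever translation-invariant smoothness term is added. We have proved matching upper bounds only for translations.

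The lower bounds do not cover complete pixel grids, motion confined to a scanline, kernels fitted to the samples, or spatial metrics that vary from pair to pair as in [10, 11]. Within the sampling model, an improvement in rate requires a score outside Definition 2.2.

## Appendix

Write $z_{ij}=Y_j-X_i$ and $z_{\min}=\min|z_{ij}|$. Given non-negative *reference weights* $w^0_{ij}$, put
$$W=\sum w^0_{ij},\qquad G=\sum w^0_{ij}z_{ij}.$$
The constants $c,C$ may change from line to line.

For two independent samples of size $N$, terms with no common index are independent. Hence, for a scalar or vector function $\chi$,
$$\operatorname{Var}\sum_{i,j}\chi(Z_i,Z_j')\le N^2\mathbb E|\chi|^2+N^3\mathbb E\big|\mathbb E[\chi\mid Z]\big|^2+N^3\mathbb E\big|\mathbb E[\chi\mid Z']\big|^2. \tag{5}$$

### A.1. Three lemmas

**Lemma A.1.** *Let $A=16\ell^2$ and $0<\delta\le z_{\min}/(4A)$. Let $D$ be matched, with $\operatorname{err}(D)\le\delta$. Suppose that either*

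*(a) $D$ is shift-optimal and $w^0_{ij}=w_{ij}(|z_{ij}|^2)$; or*

*(b) the score is a Gaussian mixture, $D$ is locally shift-optimal, and*
$$w^0_{ij}=\int_{s\delta|z_{ij}|\le1}s\,e^{-s|z_{ij}|^2}\mu_{ij}(ds).$$

*Then $W\ge(1-2A\delta/z_{\min})\hat W>0$ and $|G|\le(2A+1)\delta W$.*

*Proof.* We omit pair indices and put $q=|v|^2$, $q_0=|z|^2$. We have $|v-z|\le\delta$ and $|v|\ge4\ell\delta$, and each of $|v|,|z|$ is at most twice the other. Taking $u$ small in (3) shows that $\hat G=0$. We claim that
$$\sum|w^0-\hat w|\,|v|\le A\delta\hat W. \tag{6}$$

In case (a), (3) gives $\sum B(u)\le\hat W|u|^2$ for every $u$. Consider the $2\ell$ coordinate shifts of length $2\sqrt\ell\,\delta$. Some coordinate of $v$ has magnitude at least $|v|/\sqrt\ell$. The two shifts along that coordinate give values $q_\pm$ of $|v-u|^2$ with
$$q_+\ge q+4\delta|v|+4\ell\delta^2,\qquad q_-\le q-4\delta|v|+4\ell\delta^2 .$$
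Since $q-2\delta|v|\le q_0\le q+2\delta|v|+\delta^2$, both $q_+-q_0$ and $q_0-q_-$ are at least $\delta|v|$.

Use $q_+$ if $q_0\ge q$, and $q_-$ otherwise. By monotonicity of $w$, the corresponding shift has $B(u)\ge\delta|v|\,|w^0-\hat w|$. Summing over all pairs and all $2\ell$ shifts gives
$$\delta\sum|w^0-\hat w|\,|v|\le8\ell^2\delta^2\hat W,$$
which implies (6).

In case (b), $S(D+u)$ is smooth near $u=0$. Its Laplacian there is non-positive, so
$$\sum\int s^2q\,e^{-sq}\mu(ds)\le\tfrac\ell2\hat W .$$
Also $|q-q_0|\le3\delta\min(|v|,|z|)$. If $s\delta|z|\le1$, it follows that
$$|e^{-sq_0}-e^{-sq}|\le3e^3s\delta|v|e^{-sq}.$$
If $s\delta|z|>1$, then $e^{-sq}\le2s\delta|v|e^{-sq}$. Therefore
$$|w^0-\hat w|\le3e^3\delta|v|\int s^2e^{-sq}\mu(ds).$$
This gives (6), because $3e^3\ell/2\le A$.

Now (6) yields $|W-\hat W|\le2A\delta\hat W/z_{\min}\le\hat W/2$. Finally, since $\hat G=0$,
$$|G|=\Big|\sum(w^0-\hat w)v+\sum w^0(z-v)\Big|\le A\delta\hat W+\delta W\le(2A+1)\delta W.\qquad\square$$

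We generate the samples in two stages. Fix an integer $L\ge2$, and put $N=Ln$ and $p=1/L$. Draw a *pool* of $N$ template samples and $N$ target samples. Then select $n$ from each side uniformly at random. The selected samples have the law of Definition 2.1, and $W,G$ refer to them.

Each reference weight above is a function of its pair alone, so it is defined on the whole pool. Put $g_{ij}=w^0_{ij}z_{ij}$, and define
$$\bar W=\sum_{\rm pool}w^0_{ij},\qquad\|g\|^2=\sum_{\rm pool}|g_{ij}|^2,\qquad\sigma^2=\mathbb E\big[|G|^2\mid\text{pool}\big].$$

**Lemma A.2.** *Conditionally on the pool, and uniformly over all non-negative weights:*

1. *$\sigma\ge p(1-p)\|g\|$ and $\sum_{\rm pool}w^0_{ij}|z_{ij}|^2\le C_LR_0\sqrt n\,\sigma$.*
2. *$\mathbb EW=p^2\bar W$ and $\operatorname{Var}W\le3\bar Ww^*$, where $w^*$ is the largest row or column sum of $(w^0_{ij})$.*
3. *$\mathbb E|G|^4\le(\kappa_L+o(1))^2\sigma^4$, where $\kappa_L$ depends only on $L$, and $\kappa_2=3$.*

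*Proof.* Let $\eta,\eta'$ be the selection indicators. Then $\mathbb E\eta\eta^T=\alpha\,\mathrm{Id}+\beta\mathbf1\mathbf1^T$, where
$$\beta=\frac{n(n-1)}{N(N-1)}\in[p^2/2,p^2],\qquad\alpha=p-\beta\ge p(1-p).$$
Write $g_{i\cdot}$ and $g_{\cdot j}$ for row and column sums. Then
$$\sigma^2=\alpha^2\|g\|^2+\alpha\beta\Big(\sum_i|g_{i\cdot}|^2+\sum_j|g_{\cdot j}|^2\Big)+\beta^2\Big|\sum_{i,j}g_{ij}\Big|^2. \tag{7}$$
This proves the first inequality of part 1. The second follows from (7) by applying Cauchy–Schwarz to the identity
$$\sum w^0_{ij}|z_{ij}|^2=\sum_jg_{\cdot j}\cdot Y_j-\sum_ig_{i\cdot}\cdot X_i .$$

For part 2, apply (7) to $w^0$ in place of $g$. The last term is at most $(\mathbb EW)^2$. Each of the other three sums is at most $\bar Ww^*$.

For part 3, write a scalar linear form in $\eta$ as $c_0+V$, where $V=\sum c_i\eta_i$ and $\sum c_i=0$. Let $V'$ be the same sum with independent Bernoulli($p$) indicators. Expanding the fourth power gives
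$$\mathbb E(c_0+V')^4\le\kappa_L\big(\mathbb E(c_0+V')^2\big)^2.$$
For $p=1/2$ we may take $\kappa_2=3$, since $\mathbb EV'^3=0$ and $\mathbb EV'^4\le3(\mathbb EV'^2)^2$.

To compare $V$ with $V'$, expand $\mathbb EV^r$, $r\le4$, according to which indices coincide. Any $j\le4$ distinct indices are all selected with probability $p^j+O(1/N)$. Each sum over distinct indices is a fixed polynomial in the power sums of the $c_i$. Since $\sum c_i=0$, it is $O((\sum c_i^2)^{r/2})$. Hence
$$\mathbb EV^r-\mathbb EV'^r=O\Big(N^{-1}\big(\textstyle\sum c_i^2\big)^{r/2}\Big).$$
The fourth-moment inequality therefore holds for $V$, with $\kappa=\kappa_L+O_L(1/N)$.

By Cauchy–Schwarz, every sum $F$ of squares of linear forms then satisfies $\mathbb EF^2\le\kappa(\mathbb EF)^2$. Apply this first to $|G|^2$ as a function of $\eta$, and then to $\mathbb E_\eta|G|^2$ as a function of $\eta'$. $\square$

Let $T$ be the sum of $|z_{ij}|^{-2}$ over pool pairs with $|z_{ij}|\le b$. Split $\bar W$ at this distance. Cauchy–Schwarz and part 1 give the main inequality
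$$\bar W\le\|g\|\sqrt T+b^{-2}\sum_{\rm pool} w^0_{ij}|z_{ij}|^2\le\sigma\left(\frac{\sqrt T}{p(1-p)}+\frac{C_LR_0\sqrt n}{b^2}\right). \tag{8}$$
The expression in parentheses does not involve the kernel.

**Lemma A.3.** *For a pool with fixed $L\ge1$, we have $z_{\min}/r_n\to\infty$ in probability and $T=O_P(r_n^{-2})$, uniformly over sources satisfying (1).*

*For a fixed planar source, put $\Lambda=\frac{3\pi}2\int f^2$. Then $T/(N^2\log n)\to\Lambda$ in probability. Moreover, the largest row or column sum of $(|z_{ij}|^{-2})$ is $o_P(r_n^{-2})$.*

*Proof.* By (1), $\Pr(z_{\min}\le r)\le C_0N^2r^m$. Since $n^2r_n^m\to0$, the first claim follows. If $m\ge3$, then $\mathbb ET\le CN^2b^{m-2}=O(r_n^{-2})$.

Let $m=2$ and $a=n^{-1}(\log n)^{-1/4}$. With probability tending to one, $z_{\min}\ge a$. We may therefore replace $|z|^{-2}$ by $\chi=|z|^{-2}\mathbf1_{|z|\ge a}$. Conditionally on either endpoint, (1) gives
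$$\mathbb E\chi\le C\log n,\qquad\mathbb E\chi^2\le Cn^2\sqrt{\log n}.$$
The first bound proves $T=O_P(r_n^{-2})$.

The right side of (5) is now $O(n^4\sqrt{\log n})=o(r_n^{-4})$. It bounds the variance of the truncated $T$. It also bounds the expected sum of squared row sums of $\chi$, and likewise for columns. This proves the claim about rows and columns.

Finally, in the planar case $Y-X$ has a continuous density with value $\int f^2$ at $0$. The truncated $T$ thus has mean
$$N^2\Big(2\pi\int f^2+o(1)\Big)\log(b/a)=(\Lambda+o(1))N^2\log n.\qquad\square$$

### A.2. Proof of Theorem 3.1

Take $L=2$ and $\delta=cr_n$, with $c\le1$ to be chosen. Use the reference weights of case (a) for the first assertion, and those of case (b) for the second.

We have $\sqrt n/b^2\le1/r_n$. By (8) and Lemma A.3, for large $n$ the pool satisfies
$$z_{\min}\ge4Ar_n,\qquad\bar W\le C_1\sigma/r_n$$
with probability at least $0.99$. Here $C_1$ does not depend on the weights, and hence not on $c$. For each pool, Lemma A.2 and the Paley–Zygmund inequality give
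$$\Pr(|G|\ge\sigma/10\mid\text{pool})\ge\frac{0.99^2}{9+o(1)}\ge0.108. \tag{9}$$
Both events occur together with probability at least $1/10$.

Suppose that they occur, and that a map of the stated kind has error at most $\delta$. Lemma A.1 gives $W>0$, hence $\sigma>0$. It also gives
$$|G|\le(2A+1)cr_n\bar W\le(2A+1)cC_1\sigma .$$
This is a contradiction if $(2A+1)cC_1<1/10$. $\square$

### A.3. Proof of Theorem 3.2

We first prove that, for every symmetric convex body $B\subset\mathbb R^d$ and every $\lambda\ge1$,
$$\Pr(Z'-Z\in\lambda B)\le(9\lambda)^d\Pr(Z'-Z\in B). \tag{10}$$
Take a maximal $1/2$-separated set in the norm with unit ball $B$. Partition space into cells, each within distance $1/2$ of its own point of this set. If the cells have probabilities $p_k$, then $\sum p_k^2\le\Pr(Z'-Z\in B)$. By comparing volumes, each cell is within distance $\lambda$ of at most $(4\lambda+5)^d$ cells. Now (10) follows from $2p_kp_{k'}\le p_k^2+p_{k'}^2$.

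Take $L=2$ and any $\delta>0$. Use the weights of case (b), multiplied by $\sigma_s^2$; the ratio $G/W$ is unchanged. They are
$$w^0_{ij}=e^{-\rho_{ij}^2}\,\mathbf1\{|z_{ij}|\le\sigma_s^2/\delta\},\qquad\rho_{ij}^2=\frac{|z_{ij}|^2}{\sigma_s^2}+\frac{|\zeta_j-\xi_i|^2}{\sigma_I^2}.$$
We claim that, with probability at least $0.99$, the pool satisfies
$$z_{\min}\ge c_1/n,\qquad\bar W\le Cn\|g\|, \tag{11}$$
with constants independent of $\delta,\sigma_I,\sigma_s$. We use fewer than ten events, and choose constants so that each fails with probability at most $0.001$. The first inequality follows from (1).

The conditions $\rho_{ij}\le\rho$ and $|z_{ij}|\le\sigma_s^2/\delta$ say that $Z_j'-Z_i$ lies in a symmetric convex body $B(\rho)$. These bodies satisfy $B(\lambda\rho)\subset\lambda B(\rho)$ for $\lambda\ge1$. Let $Q(\rho)$ be the expected number of pool pairs in $B(\rho)$. It is non-decreasing and right-continuous, and (10) gives
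$$Q(\lambda\rho)\le(9\lambda)^dQ(\rho).$$
For every $x$,
$$\Pr(Z\in x+B(\rho))^2\le\Pr(Z'-Z\in2B(\rho))\le CQ(\rho)/N^2 .$$
By (5), the number of pairs in $B(\rho)$ has variance at most $Q+CQ^{3/2}$. Fix a constant $Q_*$ such that this number lies in $[Q/2,2Q]$ with probability at least $0.999$ whenever $Q\ge Q_*$.

Let $w_{\max}$ be the largest pool weight. Then $w_{\max}\le\|g\|/z_{\min}\le Cn\|g\|$.

If $Q(\rho)<Q_*$ for all $\rho$, Markov's inequality bounds the number of positive weights by a constant. This gives (11).

Otherwise, let $\rho_0$ be the least $\rho\ge1$ with $Q(\rho)\ge Q_*$, and put $Q_0=Q(\rho_0)$. The expected total weight outside $B(\rho_0)$ is at most
$$\sum_{j\ge1}e^{-j^2\rho_0^2}\,Q((j+1)\rho_0)\le CQ_0e^{-\rho_0^2}.$$
There are between $Q_0/2$ and $2Q_0$ pairs inside $B(\rho_0)$, so $w_{\max}\ge e^{-\rho_0^2}$. Markov's inequality now gives $\bar W\le CQ_0w_{\max}$. Two cases remain.

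- If $\rho_0>1$, then $Q_0\le18^dQ_*$ by minimality of $\rho_0$. This gives (11).
- If $\rho_0=1$, at least $Q_0/2$ weights are at least $e^{-1}$. By (1) and Markov's inequality, at most $Q_0/4$ pairs have $|z|^2\le c_2Q_0/n^2$, for a small constant $c_2$. Hence $\|g\|\ge cQ_0/n$, while $\bar W\le CQ_0$. This again gives (11).

Lemma A.2 turns (11) into $\bar W\le C_2n\sigma$. Choose $\delta=c/n$ with $4Ac\le c_1$ and $(2A+1)cC_2<1/10$. Lemma A.1 and (9) finish the proof as before. $\square$

### A.4. Proof of Theorem 4.1

*The kernel.* In each case we write $K=\int\Gamma_h\,\omega(dh)$, with $\omega$ supported in $[\varepsilon,2b]$. For $K=\Gamma_b$, take $\varepsilon=b$ and a point mass. For (4), take $\varepsilon=n^{-3/10}$ and use
$$\Gamma_{h_1}*\Gamma_{h_2}=\pi^{d/2}(h_1h_2/h)^d\,\Gamma_h,\qquad h^2=h_1^2+h_2^2.$$
In polar coordinates $(h_1,h_2)=h(\cos\phi,\sin\phi)$, the mixing measure is
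$$\pi^{d/2}(\cos\phi\sin\phi)^{d/2-1}\,d\phi\,dh/h,$$
restricted to $h_1,h_2\in[\varepsilon,b]$. Thus $\omega\le C\,dh/h$. Using $\phi\in[\pi/6,\pi/3]$, we also have $\omega\ge c\,dh/h$ on $[2\varepsilon,b]$.

Put $\Pi=\int h^{m-2}\omega(dh)$. For (4), $\Pi$ has order $\log n$.

Divide all scores by $n^2$. Let $M_h(t)$ be the expected score for $\Gamma_h$, and let $\Delta_h(t)$ be that score minus $M_h(t)$. Let $M$ and $\Delta$ be their $\omega$-integrals, so that $S=M+\Delta$.

*The expected score.* We show that, for all small $h$ and all $t$,
$$M_h(0)-M_h(t)\ge c\,h^{m-2}\min(h^2,|t|^2). \tag{12}$$
Define
$$u_h(x,y)=\int f(x')\exp\!\Big(-\frac{2|x-x'|^2+2|y-I(x')|^2}{h^2}\Big)dx'$$
and $U_h(x,s)=h^{-m}u_h(x,I(x)+hs)$. Gaussian integration gives
$$M_h(0)-M_h(t)=c_dh^{-d}\iint|u_h(x,y)-u_h(x-t,y)|^2\,dx\,dy=c_dh^mJ(h,t), \tag{13}$$
where
$$J(h,t)=\iint\Big|U_h(x,s)-U_h\Big(x-t,\ s+\frac{I(x)-I(x-t)}h\Big)\Big|^2dx\,ds.$$

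The function $I$ is Lipschitz and $f$ has bounded support, so $U_h\le Ce^{-c(|x|^2+|s|^2)}$ for $h\le1$. By dominated convergence, $U_h$ tends in $L^2$ to
$$U(x,s)=f(x)\int e^{-2|v|^2-2|s-\nabla I(x)v|^2}dv .$$
The change of variables in the second term of $J$ preserves measure. Replacing $U_h$ by $U$ therefore changes $J$ by $o(1)$, uniformly in $t$.

We claim that there are $c>0$ and $C_3\ge1$ such that $J\ge c$ whenever $h$ is small and $|t|\ge C_3h$. Otherwise there is a sequence with $h\to0$, $|t|/h\to\infty$ and $J\to0$. Along a subsequence, one of two cases holds.

- $|t|$ stays away from $0$. Put $F(x)=\|U(x,\cdot)\|_2$. Then $J\ge\|F-F(\cdot-t)\|_2^2-o(1)$. This stays away from $0$, since $F$ is nonzero and has bounded support.
- $t\to0$ and $t/|t|\to e$. On the nonempty open set $\{f>0,\ \partial_eI\ne0\}$, we have $|I(x)-I(x-t)|/h\to\infty$. The second term of the integrand tends to zero there, while $U>0$. Fatou's lemma gives $\liminf J>0$.

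Both cases are contradictions. This proves (12) for $|t|\ge C_3h$.

By (13), the function $\Psi(t)=(M_h(0)-M_h(t))^{1/2}$ satisfies $\Psi(jt)\le j\Psi(t)$ for positive integers $j$. For $0<|t|<C_3h$, take $j=\lceil C_3h/|t|\rceil\le2C_3h/|t|$. This completes the proof of (12). Integrating it gives
$$M(0)-M(t)\ge c\,\Pi\min(\varepsilon^2,|t|^2). \tag{14}$$

*Uniform fluctuations.* The derivatives of order $j$ in $t$ of one summand are bounded by $C_jh^{-j}e^{-|z-t|^2/(2h^2)}$. Since $f$ is bounded, (5) gives
$$\int\mathbb E|\nabla^j\Delta_h(t)|^2dt\le C_jh^{-2j}\Big(\frac{h^m}{n^2}+\frac{h^{2m}}n\Big).$$
Apply the rescaled Sobolev inequality
$$\|\varphi\|_\infty^2\le Ch^{-m}\sum_{j\le m}h^{2j}\|\nabla^j\varphi\|_2^2 .$$
With $\gamma=(n\varepsilon^m)^{-1/2}\le1$, it yields $\mathbb E\|\nabla^j\Delta_h\|_\infty\le C\gamma h^{m-j}$ for $j\le2$.

In each case $\gamma b^2/\varepsilon^2\to0$: it equals $n^{-1/10}$ for (4), and $b$ for $\Gamma_b$. Therefore
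$$\|\Delta\|_\infty=o_P(\Pi\varepsilon^2),\qquad\|\nabla^2\Delta\|_\infty=o_P(\Pi).$$
The first bound and (14) give $|\hat t|<\varepsilon$ with probability tending to one. On this event,
$$0\le S(\hat t)-S(0)\le-(c-o_P(1))\Pi|\hat t|^2+|\nabla\Delta(0)|\,|\hat t|.$$
Hence, with probability tending to one,
$$|\hat t|\le C|\nabla\Delta(0)|/\Pi. \tag{15}$$

*The gradient at the truth.* We have $\nabla S(0)=n^{-2}\sum\chi(X_i,Y_j)$, where
$$\chi(x,x+z)=\int2h^{-2}z\,e^{-|z|^2/h^2}e^{-|I(x+z)-I(x)|^2/h^2}\,\omega(dh).$$
This function is antisymmetric in its two arguments. It therefore has mean zero, and $\nabla S(0)=\nabla\Delta(0)$.

Put $\psi(z)=f(x+z)e^{-|I(x+z)-I(x)|^2/h^2}$. The density $f$ is Lipschitz, and $I(x+z)+I(x-z)-2I(x)=O(|z|^2)$. Hence
$$|\psi(z)-\psi(-z)|\le C(|z|+|z|^2/h).$$
Pairing $z$ with $-z$ shows that both conditional means of $\chi$ are $O(\int h^m\omega(dh))$. Bounding the intensity factor by one gives
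$$\mathbb E|\chi|^2\le C\iint(h_1h_2)^{-2}(h_1^{-2}+h_2^{-2})^{-(m+2)/2}\,\omega(dh_1)\,\omega(dh_2).$$

For (4), the conditional means are $O(b^2)$. The last integrand is $h_1^2h_2^2/(h_1^2+h_2^2)^2$, so $\mathbb E|\chi|^2=O(\log n)$. By (5) and (15),
$$|\hat t|=O_P\!\left(\frac{b^2/\sqrt n+\sqrt{\log n}/n}{\log n}\right)=O_P(r_n).$$

For $\Gamma_b$, the two bounds are $O(b^m)$ and $O(b^{m-2})$, and $\Pi=b^{m-2}$. Thus
$$|\hat t|=O_P\big(b^2/\sqrt n+b^{1-m/2}/n\big)=O_P\big(n^{-1/2-2/(m+2)}\big).$$
This proves parts 2 and 3. $\square$

### A.5. Proof of Theorem 4.2

*Lower bound.* Fix $R$, $L\ge2$ and $\epsilon>0$. Use the weights of case (a). Put $H=|G|/W$, with $H=\infty$ if $W=0$. We work on a set of pools, of probability tending to one, on which the limits in Lemma A.3 hold with deterministic error terms.

Suppose that $|\hat t|\le\sqrt R\,r_n$. Then $S$ is not constant, so (3) shows that $\hat t$ is matched. If $\hat t=0$, then $H=0$. Otherwise, Lemma A.1 with $\delta=|\hat t|$ gives $W\ge(1-o(1))\hat W>0$. Applying (3) at $0$ and at $\hat t$ gives
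$$|G|^2/W\le S(G/W)-S(0)\le S(\hat t)-S(0)\le\hat W|\hat t|^2 .$$
Consequently, whatever the value of $\hat t$,
$$\min\{R,|\hat t|^2/r_n^2\}\ge(1-o(1))\min\{R,H^2/r_n^2\}. \tag{16}$$

Condition on the pool. If $\sigma=0$, then $W=0$, and the minimum on the right takes its largest value $R$. Suppose that $\sigma>0$. Since $\sqrt n/b^2=n=o(1/r_n)$, inequality (8) and Lemma A.3 give
$$\mathbb EW=p^2\bar W\le(1+o(1))W_*,\qquad W_*=\frac{\sigma\sqrt\Lambda}{(1-p)r_n}.$$

By Cauchy–Schwarz and Lemma A.3, every row or column sum of the weights is $\|g\|\,o(1/r_n)=o(W_*)$. Lemma A.2 then gives $\operatorname{Var}W=o(W_*^2)$. Hence $W\le(1+\epsilon)W_*$ with conditional probability $1-o(1)$. On that event,
$$\frac{H^2}{r_n^2}\ge\tau\frac{|G|^2}{\sigma^2},\qquad\tau=\frac{(1-p)^2}{(1+\epsilon)^2\Lambda}.$$

Now use $\min\{R,x\}\ge x-x^2/R$, the fourth-moment bound of Lemma A.2, and (16). They give
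$$\liminf_{n\to\infty}\mathbb E\min\{R,|\hat t|^2/r_n^2\}\ge\tau-\tau^2\kappa_L^2/R .$$
Let $R\to\infty$, then $\epsilon\to0$ and $L\to\infty$. The resulting bound is $1/\Lambda=2/(3\pi\int f^2)$.

*Equality.* For the ramp, $\zeta_j-\xi_i=z_{ij}$. With $a=n^{-1}(\log n)^{-1/4}$, take
$$k_{ij}(q)=K_I(\zeta_j-\xi_i)\,(1-q)_+,\qquad K_I(u)=|u|^{-2}\mathbf1\{a\le|u|\le b\}.$$
Suppose that $2b<1$ and $W>0$. Projecting a point $t$ outside the ball of radius $b$ onto that ball strictly increases $S$. On the ball, $S$ is quadratic with maximizer $G/W$. Hence $\hat t=G/W$.

The proof of Lemma A.3, with $L=1$, gives $W=(\Lambda+o_P(1))n^2\log n$.

The summand $K_I(z)z$ of $G$ has mean zero, and its squared norm is $K_I(z)$. Its conditional mean given $X=x$ is
$$\int_{a\le|z|\le b}z|z|^{-2}\big(f(x+z)-f(x)\big)dz=O(b^2),$$
and the same bound holds given $Y$. By (5),
$$\mathbb E|G|^2\le(\Lambda+o(1))n^2\log n+O(n^3b^4)=(\Lambda+o(1))n^2\log n .$$
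Thus $\limsup_n\mathbb E\min\{R,|\hat t|^2/r_n^2\}\le1/\Lambda$ for every $R$. $\square$

### A.6. Proof of Corollary 5.1

Use the two full grids as the pool. Then $z_{\min}\ge c_\theta n^{-1/2}$, and
$$\sum_{\rm pool}|z_{ij}|^{-2}\le n^2\sum_{k\in\mathbb Z^2,\ \|k\|_\infty\le\sqrt n}|k+\theta|^{-2}\le C_\theta\,n^2\log n .$$
For independent selection, (7) holds with $\alpha=p(1-p)$ and $\beta=p^2$. Cauchy–Schwarz therefore gives $\bar W\le C_{p,\theta}\,\sigma/r_n$.

The fourth-moment argument of Lemma A.2 applies directly to independent indicators, and gives $\mathbb E|G|^4\le C_p\sigma^4$. Hence $|G|\ge\sigma/10$ with probability at least $0.99^2/C_p$. Lemma A.1 finishes the proof as in Section A.2. $\square$
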